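# A short proof of a corrected deviation bound for the truncated CUSUM process under β-mixing dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alnssyan, Alsubie, and Dar based their inference for high-dimensional mean breaks on a uniform deviation inequality for a truncated cumulative sum (CUSUM) process. We show that this inequality is false as printed, even for bounded noise with a fixed geometric mixing rate. We then give a short proof of the inequality with one term corrected: the marginal variance is replaced by a within-block variance. The prefactor, the linear term, and the mixing remainder are unchanged, no hypothesis is added, and the constant is 8. The proof applies Jensen's inequality to the function $\min\{1,z\}$ and needs only the definition of the mixing coefficient. The counterexample shows that the correction has the right order. The guarantees for level, power, localization, and confidence sets follow with the corrected threshold.

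**Keywords:** change-point inference; truncated CUSUM; β-mixing; Bernstein inequality; Jensen's inequality

**Mathematics Subject Classification:** Primary 60E15, 62M10; Secondary 60G10, 62H15

## 1. Introduction

Finite-sample inference about a structural break rests on the distance between an empirical contrast and its expectation. That distance must be controlled at all split points and in all coordinates at once. Truncation takes care of heavy tails, and temporal dependence is the remaining difficulty.

Let $\Xi$ be the largest deviation of the truncated CUSUM contrast from its mean, and let $\sigma^2$ be the largest variance of a truncated observation (see Section 2). The main theorem of Alnssyan, Alsubie, and Dar [1, Theorem 4.1] asserts that, for an absolute constant $C_0$,

$$
\mathbb P(\Xi\ge x)\le 2np\exp\left(-\frac{x^2}{C_0\gamma^{-1}\sigma^2+C_0u\ell x/\sqrt{\gamma n}}\right)+(m-1)\beta(\ell). \tag{1.1}
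$$

**This statement is false, so we cannot prove it as printed.** We prove it with $C_0=8$ and with $\gamma^{-1}\sigma^2$ replaced by a within-block variance $v\in[\sigma^2,\ell\sigma^2]$. When $v\le\gamma^{-1}\sigma^2$, our bound implies (1.1) verbatim. In general it gives (1.1) with $C_0=8\max\{1,\gamma v/\sigma^2\}$, and this order cannot be improved.

The shortest earlier route to such bounds that we know has four steps. One separates odd and even blocks, following Bernstein [4]. One replaces each family by independent blocks, using Berbee's coupling [3] or the comparison lemma of Eberlein [5] and Yu [11]; see [2] for a systematic account. One then invokes Bernstein's inequality for independent summands and takes a union bound. Laplace transforms can also be factorized directly, as in [9], but the mixing error is then multiplied by the supremum of an exponential.

We keep the odd–even split, the classical exponential moment estimate, and the Eberlein–Yu accounting of one mixing coefficient per block. We also use Markov's inequality in the capped form $\mathbb P(W\ge1)\le\mathbb E[1\wedge W]$. This form is recorded in [8] and is implicit in [10], and capped expectations underlie the approximate e-values of [7]. Our simplification is to carry the cap through the whole argument. Since the cap is bounded, removing a block costs only $\beta(\ell)$. Since it is concave, Jensen's inequality removes that block from all the sums simultaneously. No independent sequence is introduced, and no coupling, comparison, or concentration theorem is quoted. The classical route also yields a bound of the corrected form, so what we offer there is the simpler argument.

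This paper has three contributions. The first is the short proof, which consists of Lemmas 3.1 and 3.2 and the proof of Theorem 4.1. The second is a counterexample to (1.1). The third is a derivation of the statistical guarantees of [1] with a valid threshold.

**Organization.** Section 2 fixes notation, and Section 3 proves the two lemmas. Section 4 contains the deviation bound, the counterexample, and the statistical consequences. Section 5 bounds $v$, and Section 6 concludes.

## 2. Model, estimands, and procedures

### 2.1. Mean break and dependence

We use the model of [1]. The observations are $X_t=\mu^{(1)}+\varepsilon_t$ for $1\le t\le\tau^\star$ and $X_t=\mu^{(2)}+\varepsilon_t$ for $\tau^\star<t\le n$. The noise $(\varepsilon_t)$ is a strictly stationary, centered process in $\mathbb R^p$. The null hypothesis $H_0$ is $\mu^{(1)}=\mu^{(2)}$.

With $\mathcal F_a^b:=\sigma(\varepsilon_t:a\le t\le b)$, the mixing coefficients are

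$$
\beta(k):=\sup_t\ \mathbb E\Big[\operatorname*{ess\,sup}_{B\in\mathcal F_{t+k}^\infty}\big|\mathbb P(B\mid\mathcal F_{-\infty}^t)-\mathbb P(B)\big|\Big]. \tag{2.1}
$$

In [1] they are assumed to decay geometrically, or polynomially with exponent greater than one. Our deviation bound needs no decay rate.

### 2.2. Truncated contrast and variance parameters

Fix $0<\gamma<1/2$ such that $\mathcal I:=\{k\in\mathbb Z:\gamma n\le k\le(1-\gamma)n\}$ is nonempty. For $u>0$, let $\mathcal T_u$ clip each coordinate to $[-u,u]$. The contrast at $k\in\mathcal I$ is

$$
D(k):=\sum_{t=1}^n w_{k,t}\,\mathcal T_u(X_t),\qquad
w_{k,t}:=\sqrt{\frac{k(n-k)}{n}}\times\begin{cases}1/k,&t\le k,\\ -1/(n-k),&t>k.\end{cases}
$$

The weights satisfy

$$
\sum_{t=1}^n w_{k,t}^2=\frac{n-k}{n}+\frac kn=1,\qquad w_{k,t}^2\le\frac1{\min\{k,n-k\}}\le\frac1{\gamma n}. \tag{2.2}
$$

Put $\Theta(k):=\mathbb E D(k)$ and $Y_t:=\mathcal T_u(X_t)-\mathbb E\mathcal T_u(X_t)$, so that $|Y_{t,j}|\le2u$. Define

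$$
\Xi:=\max_{k\in\mathcal I}\|D(k)-\Theta(k)\|_\infty,\qquad \sigma^2:=\max_{t,j}\mathbb EY_{t,j}^2 .
$$

We assume $\sigma>0$, since otherwise $\Xi=0$ almost surely.

Fix a block length $1\le\ell\le n$. Let $v$ be the least number such that

$$
\operatorname{Var}\Big(\sum_{t\in J}a_tY_{t,j}\Big)\le v\sum_{t\in J}a_t^2 \tag{2.3}
$$

for all $j$, all real $a_t$, and all intervals $J\subseteq\{1,\dots,n\}$ with at most $\ell$ points. Singletons and the Cauchy–Schwarz inequality give $\sigma^2\le v\le\ell\sigma^2$.

Finally, put $m:=\lfloor n/\ell\rfloor$ and $M:=\lceil n/\ell\rceil\le m+1$. The blocks are

$$
B_b:=\{(b-1)\ell+1,\dots,\min\{b\ell,n\}\},\qquad b=1,\dots,M.
$$

### 2.3. Tests, estimator, and confidence set

These procedures from [1] are needed only in Section 4.4. Write $F(k):=\|D(k)\|_\infty$, let $\widehat\tau$ be its smallest maximizer on $\mathcal I$, and set $T_u:=F(\widehat\tau)$.

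Let $\ell\,\widehat s_j^{\,2}$ be the empirical variance, with divisor $m$, of the block sums $\sum_{t\in B_b}\mathcal T_u(X_{t,j})$, $b\le m$. The self-normalized statistic and the confidence set are

$$
S_u:=\max_{k\in\mathcal I,\ j\le p}\frac{|D_j(k)|}{\widehat s_j},\qquad
\mathcal C(r,\eta):=\{k\in\mathcal I:\ |k-\widehat\tau|\le r,\ F(\widehat\tau)-F(k)\le4\eta\}.
$$

## 3. Preliminaries

Throughout this section, $b$ ranges over $1,\dots,M$ and $i$ over $1,\dots,N$.

### 3.1. Markov's inequality for products over blocks

**Lemma 3.1** (Product inequality). *Let $V_{b,i}\ge0$ be a measurable function of $(\varepsilon_t)_{t\in B_b}$ with $\mathbb EV_{b,i}\le1$. Then, for every $y>0$,*

$$
\mathbb P\Big(\max_i\prod_bV_{b,i}\ge y^2\Big)\le\frac Ny+(m-1)\beta(\ell).
$$

*Proof.* For $0\le b\le M$, put

$$
W_b:=\frac1{2y}\sum_iV_{b,i}V_{b-2,i}V_{b-4,i}\cdots,
$$

where only positive indices occur and an empty product equals 1. If $\prod_bV_{b,i}\ge y^2$ for some $i$, then $W_M+W_{M-1}\ge1$ by the arithmetic–geometric mean inequality. The probability in question is therefore at most

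$$
\mathbb E[1\wedge W_M]+\mathbb E[1\wedge W_{M-1}]. \tag{3.1}
$$

Let $b\ge3$ and condition on $\mathcal F:=\mathcal F_{-\infty}^{(b-2)\ell}$. This fixes every factor in $W_b$ except the vector $V_b=(V_{b,i})_i$. Thus $1\wedge W_b=f(V_b)$ for a concave, coordinatewise nondecreasing function $f:[0,\infty)^N\to[0,1]$ determined by $\mathcal F$.

Let $Q$ be the law of $V_b$, and let $\delta_b:=\sup_A|\mathbb P(V_b\in A\mid\mathcal F)-Q(A)|$. By (2.1), $\mathbb E\delta_b\le\beta(\ell)$. Using in turn $0\le f\le1$, Jensen's inequality, and $\mathbb EV_{b,i}\le1$, we get

$$
\mathbb E[1\wedge W_b\mid\mathcal F]\le\int f\,dQ+\delta_b\le f(\mathbb EV_b)+\delta_b\le(1\wedge W_{b-2})+\delta_b .
$$

Take expectations and iterate in both terms of (3.1). Each $b\in\{3,\dots,M\}$ is used once, at a total cost of at most $(m-1)\beta(\ell)$. Both iterations stop at an index $b\le2$, where $\mathbb EW_b\le N/(2y)$. □

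### 3.2. Bernstein inequality for block sums

**Lemma 3.2** (Block sums). *Let $K,s>0$. Let $Z_{b,i}$ be a centered measurable function of $(\varepsilon_t)_{t\in B_b}$, with $|Z_{b,i}|\le K$ and $\sum_b\mathbb EZ_{b,i}^2\le s^2$ for every $i$. Then, for every $x>0$,*

$$
\mathbb P\Big(\max_i\sum_bZ_{b,i}\ge x\Big)\le N\exp\Big(-\frac{x^2}{8s^2+4Kx}\Big)+(m-1)\beta(\ell).
$$

*Proof.* Let $\lambda:=x/(2s^2+Kx)$, so that $\lambda K\le1$ and $\lambda s^2\le x/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the variables

$$
V_{b,i}:=\exp\big(\lambda Z_{b,i}-\lambda^2\mathbb EZ_{b,i}^2\big)
$$

have mean at most 1. If $\sum_bZ_{b,i}\ge x$, then $\prod_bV_{b,i}\ge e^{\lambda x-\lambda^2s^2}\ge e^{\lambda x/2}$. Apply Lemma 3.1 with $y=e^{\lambda x/4}$. □

## 4. Main results

The deviation bound comes first. We then show why its variance term must differ from the printed one, and we finish with the consequences for inference.

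### 4.1. Thresholds and shorthand

For $\alpha\in(0,1)$, put

$$
L_\alpha:=\log\frac{8np}{\alpha},\qquad h:=\frac{u\ell}{\sqrt{\gamma n}},\qquad
\eta_\alpha^*:=8\big(\sqrt{vL_\alpha}+hL_\alpha\big).
$$

Besides (1.1), Theorem 4.1 of [1] asserts that, for an absolute constant $C_1$,

$$
\mathbb P(\Xi\ge\eta_\alpha)\le\alpha+(m-1)\beta(\ell),\qquad\text{where }\ \eta_\alpha:=C_1\big(\sigma\sqrt{L_\alpha/\gamma}+hL_\alpha\big). \tag{4.1}
$$

### 4.2. Uniform deviation of the truncated contrast

**Theorem 4.1** (Corrected uniform deviation bound). *For all $u>0$, $1\le\ell\le n$, and $x>0$,*

$$
\mathbb P(\Xi\ge x)\le2np\exp\left(-\frac{x^2}{8v+8u\ell x/\sqrt{\gamma n}}\right)+(m-1)\beta(\ell). \tag{4.2}
$$

*Consequently,*

$$
\mathbb P(\Xi\ge\eta_\alpha^*)\le\frac\alpha4+(m-1)\beta(\ell). \tag{4.3}
$$

*In particular, (1.1) holds with $C_0=8\max\{1,\gamma v/\sigma^2\}$, and (4.1) holds with $C_1=8\max\{1,\sqrt{\gamma v}/\sigma\}$.*

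*Proof.* Let $i=(k,j,\pm)$ range over split points, coordinates, and signs, so that $N\le2np$. Set

$$
Z_{b,i}:=\pm\sum_{t\in B_b}w_{k,t}Y_{t,j}.
$$

Then $\Xi=\max_i\sum_bZ_{b,i}$. By (2.2) and (2.3), $|Z_{b,i}|\le2h$ and $\sum_b\mathbb EZ_{b,i}^2\le v$. Lemma 3.2 gives (4.2).

At $x=\eta_\alpha^*$ we have $x^2=8x\sqrt{vL_\alpha}+8hxL_\alpha\ge(8v+8hx)L_\alpha$, which gives (4.3). The last assertion follows by comparing terms. □

### 4.3. Necessity of the variance correction

In the next example the noise is bounded by 1 and obeys a single geometric mixing bound. Hence (1.1) and (4.1) fail even if $C_0$ and $C_1$ may depend on $\gamma$ and on the moment and mixing constants assumed in [1].

**Proposition 4.2** (Counterexample). *Fix $\gamma$, $\alpha$, and an integer $d\ge1$. For $p\ge2$, take $n=2p^2$, $\tau^\star=n/2$, and $\mu^{(1)}=\mu^{(2)}=0$. There are stationary centered noise processes with*

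$$
|\varepsilon_{t,j}|\le1,\qquad\beta(k)\le2e^{-k}\quad(k\ge1),\qquad\beta(k)=0\quad(k\ge d),
$$

*that have the following properties. For any sequences $u\ge1$ and $\ell\ge d$ with $u\ell=o(\sqrt{n/\log n})$, we have $v\le d\sigma^2$, and as $p\to\infty$:*

*(i) if $6C_0<\gamma d$, then for suitable $x=x_p$ the left side of (1.1) tends to 1 and the right side tends to 0;*

*(ii) if $6C_1^2<\gamma d$, then the probability in (4.1) tends to 1, while its asserted bound equals $\alpha$.*

*Proof.* Put $q:=e^{-d}/d$. Take Bernoulli($q$) variables $A_s$ and uniform signs $\zeta_{s,j}$, all independent, for $s\in\mathbb Z$ and $j\le p$. Define

$$
\varepsilon_{t,j}:=\frac1d\sum_{s=t-d+1}^tA_s\zeta_{s,j}.
$$

Truncation has no effect, so $Y_t=\varepsilon_t$, $\Theta=0$, and $\sigma^2=q/d$. Any sum $\sum_ta_t\varepsilon_{t,j}$ is an average of $d$ variables, each of variance $q\sum_ta_t^2$. Thus $v\le q=d\sigma^2$.

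*Mixing.* For $k\ge d$, the fields $\mathcal F_{-\infty}^t$ and $\mathcal F_{t+k}^\infty$ are independent. For $k<d$, let $E$ be the event that $A_s=1$ for some $t-d<s\le t$. Outside $E$, the sequence $(\varepsilon_r)_{r>t}$ agrees with the one obtained by setting $A_s=0$ for all $s\le t$. The latter sequence is independent of $\mathcal F_{-\infty}^t$. Therefore, for $B\in\mathcal F_{t+k}^\infty$,

$$
|\mathbb P(B\mid\mathcal F_{-\infty}^t)-\mathbb P(B)|\le\mathbb P(E\mid\mathcal F_{-\infty}^t)+\mathbb P(E).
$$

It follows that $\beta(k)\le2dq\le2e^{-k}$.

*Size of the contrast.* The weights at $k=n/2$ are $\pm n^{-1/2}$. Hence

$$
\sqrt n\,D_j(n/2)=\sum_sc_sA_s\zeta_{s,j},
$$

where the $c_s$ are deterministic, $|c_s|\le1$, and $|c_s|=1$ for at least $n-2d$ indices. Put $R^2:=\sum_sc_s^2A_s$. By the law of large numbers, $R^2\ge nq/2=qp^2$ with probability tending to 1.

Condition on a sequence $A=(A_s)$ with this property. The $p$ coordinates are then independent. We use the Berry–Esseen theorem [6, Section XVI.5]: if $\xi_s$ are independent and centered with total variance $R^2$, the distribution function of $R^{-1}\sum_s\xi_s$ is uniformly within $CR^{-3}\sum_s\mathbb E|\xi_s|^3$ of the standard normal one $\Phi$, where $C$ is absolute. Here the error is at most $C/R$. Since $1-\Phi(\sqrt{\log p})=p^{-1/2+o(1)}$, for large $p$ we obtain

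$$
\mathbb P\big(\sqrt n\,D_j(n/2)>R\sqrt{\log p}\ \big|\ A\big)\ge1-\Phi(\sqrt{\log p})-\frac C{p\sqrt q}\ge p^{-2/3}.
$$

As $(1-p^{-2/3})^p\to0$, this proves

$$
\mathbb P(\Xi\ge x_p)\to1,\qquad x_p:=\sqrt{(q/2)\log p}=\sigma\sqrt{(d/2)\log p}.
$$

*Comparison with the printed bounds.* We have $\beta(\ell)=0$ and $hx_p\to0$. At $x_p$, the right side of (1.1) is thus $4p^{\,3-\gamma d/(2C_0)+o(1)}$, which proves (i). Also $L_\alpha\sim3\log p$, so $\eta_\alpha^2/x_p^2\to6C_1^2/(\gamma d)$, which proves (ii). □

**Remark 4.3** (Sharpness). For $d\ge1/\gamma$, Theorem 4.1 gives (1.1) on this family with $C_0=8\gamma d$, and no constant below $\gamma d/6$ works. So the factor $\gamma v/\sigma^2$ cannot be reduced in order. The example covers the tuning proposed in [1], namely $u=(n/L_\alpha)^{1/(2+\delta)}$ with $\delta>0$ and $\ell\asymp\log(n/\alpha)$.

**Remark 4.4** (The printed proof). Two steps in [1] fail. First, the variances of $q\le m$ blocks are bounded through $\ell\cdot q\ell\,\sigma^2\le n\sigma^2$, which drops a factor $\ell$. Second, Lemma 3.1 of [1] couples adjacent block sums with independent ones at cost $(m-1)\beta(\ell)$, although no gap separates the blocks. In our example with $\ell=d\ge2$, this cost is zero, yet adjacent block sums are positively correlated.

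### 4.4. Level, power, localization, and confidence sets

The following corollary recovers Theorems 4.5, 4.6, and 4.10–4.12 of [1], with $\eta$ in place of $\eta_\alpha$. Write

$$
\Delta^{(u)}:=\mathbb E\mathcal T_u(\mu^{(2)}+\varepsilon_1)-\mathbb E\mathcal T_u(\mu^{(1)}+\varepsilon_1),\qquad\kappa:=\|\Delta^{(u)}\|_\infty .
$$

**Corollary 4.5** (Inference with the corrected threshold). *Suppose that $\ell\le n/2$ and $\rho n\le\tau^\star\le(1-\rho)n$, where $\gamma<\rho<1/2$. Put $c_\rho:=\frac12\sqrt{\rho/(1-\rho)}$, and let $\eta\ge6\eta_\alpha^*$.*

*(i) Under $H_0$, let $\underline v>0$ satisfy $v_j:=\ell^{-1}\operatorname{Var}(\sum_{t\le\ell}Y_{t,j})\ge\underline v^2$ for all $j$. If $(m-1)\beta(\ell)\le\alpha/4$ and $m\underline v^2/(\ell u^2)\ge160\log(64p/\alpha)$, then $\mathbb P(S_u\ge4\eta/\underline v)\le\alpha$.*

*(ii) If $\sqrt{\gamma n}\,\kappa\ge2\eta$, then $\mathbb P(T_u\ge\eta)\ge1-\alpha-(m-1)\beta(\ell)$.*

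*(iii) Suppose that $\kappa>0$, $(m-1)\beta(\ell)\le\alpha$, and $r\ge r_0:=\sqrt n\,\eta/(c_\rho\kappa)$. With probability at least $1-\alpha$,*

$$
|\widehat\tau-\tau^\star|\le r_0\qquad\text{and}\qquad\tau^\star\in\mathcal C(r,\eta)\subseteq[\tau^\star-5r_0,\ \tau^\star+5r_0].
$$

*Proof.* Splitting an interval in two shows that doubling $\ell$ at most doubles $v$, and hence at most doubles $\eta_\alpha^*$. Applying (4.3) with block length $2\ell$, we find that $\mathcal G:=\{\Xi<\eta/3\}$ satisfies

$$
\mathbb P(\mathcal G^c)\le\frac\alpha4+\frac12(m-1)\beta(\ell). \tag{4.4}
$$

*Level.* For $b\le m$, let $G_{b,j}:=(\ell v_j)^{-1/2}\sum_{t\in B_b}Y_{t,j}$. Then $\mathbb EG_{b,j}^2=1$ and $G_{b,j}^2\le K:=4\ell u^2/\underline v^2$, so $K\ge1$. Each of $G_{b,j}$, $-G_{b,j}$, and $1-G_{b,j}^2$ is centered, is bounded in absolute value by $K$, and has variance at most $K$.

Apply Lemma 3.2 to these $3p$ families, taken to be zero on an incomplete last block, with $s^2=mK$ and $x=m/2$. Outside an event of probability at most $3pe^{-m/(40K)}+\alpha/4\le19\alpha/64$, every $j$ satisfies

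$$
\frac{\widehat s_j^{\,2}}{v_j}=\frac1m\sum_{b\le m}G_{b,j}^2-\Big(\frac1m\sum_{b\le m}G_{b,j}\Big)^2>\frac12-\frac14 .
$$

If $\mathcal G$ also occurs, then $S_u<2\eta/(3\underline v)$. Since $\mathbb P(\mathcal G^c)\le3\alpha/8$, this proves (i).

*Power.* Write $\tau=\tau^\star$. Summing the weights gives $\Theta(k)=-g(k)\Delta^{(u)}$, where

$$
g(k)=(n-\tau)\sqrt{\frac k{n(n-k)}}\quad(k\le\tau),\qquad g(k)=\tau\sqrt{\frac{n-k}{nk}}\quad(k\ge\tau).
$$

We have $g(\tau)^2=\tau(n-\tau)/n\ge\gamma n/2$. On $\mathcal G$, therefore, $T_u\ge\sqrt2\,\eta-\eta/3>\eta$. Together with (4.4), this proves (ii).

*Localization and confidence set.* For $k\le\tau$,

$$
\frac{g(k)}{g(\tau)}\le\sqrt{\frac k\tau}\le1-\frac{\tau-k}{2\tau},\qquad\frac{g(\tau)}{2\tau}\ge\frac{c_\rho}{\sqrt n}.
$$

Reversing time treats $k\ge\tau$. Thus $g(\tau)-g(k)\ge c_\rho|k-\tau|/\sqrt n$, which is the margin found in [1, Lemma 4.8]. On $\mathcal G$ it follows that

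$$
F(\tau)-F(k)\ge\eta\Big(\frac{|k-\tau|}{r_0}-1\Big),\qquad k\in\mathcal I. \tag{4.5}
$$

At $k=\widehat\tau$ the left side is nonpositive. Hence $|\widehat\tau-\tau|\le r_0$ and $F(\widehat\tau)-F(\tau)\le\eta$, so $\tau\in\mathcal C(r,\eta)$. For $k\in\mathcal C(r,\eta)$, the left side of (4.5) is at most $4\eta$, so $|k-\tau|\le5r_0$. Finally, (4.4) gives $\mathbb P(\mathcal G^c)\le3\alpha/4$. □

## 5. Variance bounds and implementation guidance

Any upper bound for $v$ may be used in the threshold, and $v\le\ell\sigma^2$ is always available. For a finer bound, let $\Gamma_k:=\max_{t,j}|\operatorname{Cov}(Y_{t,j},Y_{t+k,j})|$. Expanding the variance in (2.3) and using $2|a_ta_{t+k}|\le a_t^2+a_{t+k}^2$ gives

$$
v\le\sigma^2+2\sum_{k=1}^{\ell-1}\Gamma_k, \tag{5.1}
$$

a variance proxy of the kind used in [9].

*Summable mixing.* By (2.1), $\mathbb E|\mathbb E[Y_{t+k,j}\mid\mathcal F_{-\infty}^t]|\le2u\beta(k)$, so $\Gamma_k\le2u^2\beta(k)$. Under either decay assumption of [1], we obtain

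$$
v\le\sigma^2+4u^2\sum_{k\ge1}\beta(k)<\infty .
$$

Thus, once the noise law, the two means, and $u$ are fixed, (1.1) does hold with a constant independent of $n$, $\tau^\star$, $\ell$, $\gamma$, and $x$.

*The AR(1) design of [1].* Let $\varepsilon_{t,j}=\phi\,\varepsilon_{t-1,j}+\xi_{t,j}$, with $|\phi|<1$ and i.i.d. centered innovations of unit variance. The variable $X_{t+k,j}-\phi^k\varepsilon_{t,j}$ is independent of $\varepsilon_{t,j}$, and $\mathcal T_u$ is 1-Lipschitz. The Cauchy–Schwarz inequality then gives $\Gamma_k\le|\phi|^k/(1-\phi^2)$ for $k\ge0$. By (5.1), $v\le(1-|\phi|)^{-2}$ for all $u$ and $\ell$. At the simulated value $\phi=0.35$, this is below $2.4$, so in that design the correction affects only constants.

## 6. Conclusions and future directions

The uniform deviation bound for the truncated CUSUM process follows from one conditional application of Jensen's inequality, repeated over blocks. Its variance term must account for covariances within a block, and the bound printed in [1] fails because it omits them. With that term corrected, the guarantees for testing, localization, and confidence sets hold.

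The corrected threshold requires an upper bound on $v$. A natural next step is to estimate such a bound from the data, with finite-sample validity in the presence of a break.
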